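# How Well Single-task Learning Curves Determine Multi-task Learning Curves for Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai (2009) bounded the learning curve of a two-task Gaussian process (GP) using single-task learning curves and kernel eigenvalues. We determine how accurate such bounds can be. Assume a correctly specified prior with variance at most one, i.i.d. inputs from a common distribution, noise variance $\sigma^2$ and task correlation $\rho$. Put $\delta=1-\rho^2$ and $\Gamma=\min\{1/\delta,\,1+\delta/\sigma^2\}$. We prove that the larger of Chai's lower bound and an eigenvalue bound is always within a factor $4\Gamma$ of the learning curve. The order $\Gamma$ is optimal for large samples in which each task has a fixed positive share: we construct two problems with the same eigenvalues, and with comparable single-task curves at every sample size and noise level, whose two-task curves differ by a factor of order $\Gamma$. For any number of tasks, we also give a single-task formula whose relative error vanishes uniformly when $1-\rho^2\ll\min\{1,\sigma^2\}$ for every task.

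## 1 Introduction

The learning curve of a single-task GP has been studied at length [1–3], so it is attractive to reduce multi-task questions to it. Chai [4, 5] began this programme for a primary task assisted by a secondary one. His lower bound interpolates between two single-task curves. His upper bounds treat secondary observations as primary observations with extra noise. The two sides can be far apart: the equivalent noise in [4, Proposition 7] grows linearly with the amount of secondary data, and the bound in [4, Proposition 13] need not tend to zero.

Ashton and Sollich [6] derived a non-rigorous approximation for any number of tasks. They found that Chai's lower bound can become loose, and that it does not extend beyond two tasks. Later rigorous work includes minimax rates for transfer over smoothness classes [7] and geometric bounds for fixed designs [8]. We know of no result that says how much of a multi-task curve is determined by single-task curves.

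We answer this question in the setting of [4], for kernels with variance at most one. Let $\sigma^2$ be the noise variance, $\rho$ the task correlation, $\pi_S$ the share of secondary data, and

$$\delta=1-\rho^2,\qquad \Gamma=\min\{1/\delta,\ 1+\delta/\sigma^2\}. \tag{1}$$

Section 3 locates the two-task curve to within a factor $4\Gamma$, which never exceeds $4(1+1/\sigma)$. For comparison, combining Chai's bounds with the single-task estimate in [9, Lemma 2] gives the factor $\min\{1/\delta,(1+\sigma^{-2})/(1-\pi_S)\}$. In the worst case over $\rho$, that factor is quadratic in $1/\sigma$ and diverges as secondary data come to dominate.

Section 4 shows that the order $\Gamma$ cannot be improved by any bound that depends only on the eigenvalues and, in a stable way, on the single-task curves. This holds for large samples with $\pi_S$ bounded away from $0$ and $1$. Section 5 treats any number of tasks when $1-\rho^2\ll\min\{1,\sigma^2\}$ for each of them. There the reduction to a single task is asymptotically exact.

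## 2 Preliminaries and problem statement

### 2.1 Model and setup

The tasks $f_1,\dots,f_M$ are zero-mean jointly Gaussian processes with $\mathbb E f_m(x)f_{m'}(x')=K^{\rm f}_{mm'}k(x,x')$, where $K^{\rm f}$ is a correlation matrix. **We assume throughout that $k(x,x)\le1$.** A linear combination $G$ of the tasks has covariance proportional to $k$, and we write $\|G\|^2$ for the constant of proportionality.

There are $n\geq1$ observations $y_j=f_{t_j}(x_j)+\xi_j$. The task labels $t_j$ are fixed, the noises $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, and all training and test locations are i.i.d. from a distribution $P$. Let $V$ be the posterior variance of the primary task $f_T$ at the test location. The learning curve is $\epsilon_T=\mathbb EV$. For two tasks $T$ and $S$, the sample sizes are $n_T$ and $n_S=\pi_Sn$.

For a single task $f$ observed with noise variance $s$, the posterior variance is the error of the best linear predictor:

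$$v_s(x)=\min_w\ R(w)+s|w|^2,\qquad R(w)=\operatorname{Var}\Big(f(x)-\sum_jw_jf(x_j)\Big). \tag{2}$$

Its mean over the test location and $N$ training locations is the single-task curve $L(s,N)$. The same variational principle holds for several tasks. It shows that multiplying noise variances by factors in $[1,a]$ multiplies any posterior variance by a factor in $[1,a]$.

**Problem statement** Given the eigenvalues of $k$, and $L(s,N)$ for all $s$ and $N$, to within what factor can $\epsilon_T$ be bounded?

### 2.2 Eigen-analysis and known lower bounds

We assume that the expansion $k(x,x')=\sum_i\kappa_i\phi_i(x)\phi_i(x')$ holds on a set of full measure, with the $\phi_i$ orthonormal for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(P)$. For a linear combination $G$ of the tasks, define

$$\omega_i(G)=\min_{\gamma\in\mathbb R^n}\ \kappa_i\Big\|G-\sum_j\gamma_jf_{t_j}\Big\|^2+\sigma^2|\gamma|^2,\qquad \Omega(G)=\sum_i\omega_i(G), \tag{3}$$

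and write $\Omega=\Omega(f_T)$. Thus $\omega_i(G)$ is the posterior variance of $G$ when $k$ is replaced by the constant kernel $\kappa_i$. For one task with $N$ observations, $\Omega$ is the Opper–Vivarelli (OV) bound [1],

$$\mathrm{OV}(N)=\sum_i\frac{\sigma^2\kappa_i}{\sigma^2+N\kappa_i}.$$

Note that $\mathrm{OV}(N)$ decreases with $N$, while $N\,\mathrm{OV}(N)$ increases.

The next statement is the argument of [1] applied to several tasks, and we claim no novelty for it. The quantity $\Omega$ appears in [6] as a large-sample approximation.

**Proposition 1.** *The mean posterior variance of $G$ is at least $\Omega(G)$. In particular, $\epsilon_T\ge\Omega$.*

*Proof.* Write $K^{\rm f}_{mm'}=\ell_m^{\sf T}\ell_{m'}$ and $f_m=\sum_i\sqrt{\kappa_i}\,(\ell_m^{\sf T}a_i)\phi_i$, with independent standard normal vectors $a_i$. The posterior variance of $\langle G,\phi_i\rangle$ is a convex function of the posterior precision of $(a_i)_i$. The mean of this precision is block diagonal, with blocks $I+\sigma^{-2}\kappa_i\sum_j\ell_{t_j}\ell_{t_j}^{\sf T}$. These are the precisions for the constant kernels $\kappa_i$. Apply Jensen's inequality and sum over $i$. □

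For two tasks, $1/\omega_i(f_T)=1/\kappa_i+n_T/\sigma^2+\rho^2n_S/(\sigma^2+\delta n_S\kappa_i)$. The last term is at most $n_S/\sigma^2$ and at most $\rho^2/(\delta\kappa_i)$, so

$$\Omega\ge\mathrm{OV}(n),\qquad \Omega\ge\sum_i\frac{\sigma^2\delta\kappa_i}{\sigma^2+n_T\delta\kappa_i}. \tag{4}$$

**Theorem 2** ([4], Corollaries 6 and 10, averaged over locations). *For two tasks, let $\epsilon_{\rm C}=\rho^2L(\sigma^2,n)+\delta L(\sigma^2,n_T)$. Then $L(\sigma^2,n)\le\epsilon_{\rm C}\le\epsilon_T\le L(\sigma^2,n_T)$.*

### 2.3 Two consequences of exchangeability

Since the locations are i.i.d., we may draw them first and then attach the labels in a uniformly random order. This leaves $\epsilon_T$ unchanged.

**Lemma 3.** *Fix the locations and weights $w$, and order the labels at random. For each label $m$, let $g_m$ be a linear combination of the tasks. Suppose $\sum_jg_{t_j}=0$, and put $b=n^{-1}\sum_j\|g_{t_j}\|^2$. Then $\sum_jw_jg_{t_j}(x_j)$ averages to zero over the orderings. It vanishes if $n=1$. If $n\ge2$, its mean square is at most $\frac n{n-1}b|w|^2$.*

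*Proof.* The first two claims are immediate. Let $B_{mm'}k$ be the cross-covariance of $g_m$ and $g_{m'}$. Then $\mathbb EB_{t_jt_j}=b$. Since $\sum_{j'}B_{t_jt_{j'}}=0$, we have $\mathbb EB_{t_jt_{j'}}=-b/(n-1)$ for $j'\ne j$. With $K$ the Gram matrix of the locations, the mean square is $\frac b{n-1}\big(n\sum_jw_j^2K_{jj}-w^{\sf T}Kw\big)$. □

The second lemma is a standard leave-one-out argument; see, e.g., [9]. For a positive semi-definite matrix $H$, let $\operatorname{df}(H)=\operatorname{tr}H(H+\sigma^2I)^{-1}$.

**Lemma 4.** *Let $v$ be the posterior variance of a GP at the test location after $N$ observations at i.i.d. locations with noise variance $\sigma^2$. Let $H$ be its prior covariance matrix at all $N+1$ locations.*

*(a) $\mathbb E\,v/(\sigma^2+v)=\mathbb E\operatorname{df}(H)/(N+1)$.*

*(b) For any positive semi-definite $H_1,H_2$, we have $\operatorname{df}(H_1+H_2)\le\operatorname{df}(H_1)+\operatorname{df}(H_2)$ and $\operatorname{df}(H_1)\le\sum_j(H_1)_{jj}/(\sigma^2+(H_1)_{jj})$.*

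*(c) If the covariance function is $ak$, then $\mathbb E\operatorname{df}(H)/(N+1)\le\sum_ia\kappa_i/(\sigma^2+(N+1)a\kappa_i)$.*

*Proof.* By the Schur complement formula, the $j$th diagonal entry of $H(H+\sigma^2I)^{-1}$ is $v_j/(\sigma^2+v_j)$. Here $v_j\le H_{jj}$ is the variance of coordinate $j$ given noisy observations of the others. This proves the second part of (b), and exchangeability gives (a). The first part of (b) follows from $(H_1+H_2+\sigma^2I)^{-1}\preceq(H_r+\sigma^2I)^{-1}$ for $r=1,2$.

For (c), write $H=\Phi\Phi^{\sf T}$ with $\Phi_{ji}=\sqrt{a\kappa_i}\phi_i(x_j)$, truncating the expansion and passing to the limit if it is infinite. Then $\operatorname{df}(H)=\operatorname{df}(\Phi^{\sf T}\Phi)$, and $(\Phi^{\sf T}\Phi)_{ii}$ has mean $(N+1)a\kappa_i$. Apply (b) and Jensen's inequality. □

## 3 The two-task learning curve

We split the posterior variance as $V=(V-\delta)_++\min\{V,\delta\}$. A single-task curve controls the first part, and the eigenvalues control the second.

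### 3.1 An equivalent noise that does not grow with the data

**Proposition 5.** $\mathbb E(V-\delta)_+\le L(\sigma^2+\delta,n)$.

*Proof.* Write $f_T=\rho f_S+\sqrt\delta\,g$, where $g$ has covariance $k$ and is independent of $f_S$. Fix the test location $x$ and the $n$ unlabelled training locations. Let $w$ attain (2) for $s=\sigma^2+\delta$, and put $R=R(w)$. The predictor $\sum_{t_j=T}w_jy_j+\rho\sum_{t_j=S}w_jy_j$ shows that

$$V\le\rho^2R+\sigma^2|w|^2+\delta Q,\qquad Q=\operatorname{Var}\Big(g(x)-\sum_{t_j=T}w_jg(x_j)\Big).$$

If $n_T=0$, then $Q\le1$ and the claim follows. Otherwise put $q=n_T/n$. By convexity of the variance,

$$Q\le(1-q)+qQ',\qquad Q'=\operatorname{Var}\Big(g(x)-q^{-1}\sum_{t_j=T}w_jg(x_j)\Big).$$

Apply Lemma 3 with $g_T=(q^{-1}-1)g$ and $g_S=-g$, for which $b=(1-q)/q$. Averaged over the labels, $qQ'$ is at most $qR+\frac{n_S}{n-1}|w|^2\le R+|w|^2$. (If $n=1$, then $Q'=R$.) Hence the label average of $(V-\delta)_+$ is at most $R+(\sigma^2+\delta)|w|^2=v_{\sigma^2+\delta}(x)$. Now average over the locations. □

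The idea of an equivalent noise is from [4, §3.3], where it is credited to C. K. I. Williams. There the noise must cover the largest eigenvalue of a Gram matrix. Here the systematic difference between the tasks is paid for once, by the offset $\delta$, and the random labels turn the remainder into white noise.

### 3.2 An eigenvalue bound on the truncated variance

**Proposition 6.** $\mathbb E\min\{V,\delta\}\le3(1+\delta/\sigma^2)\,\Omega$.

*Proof.* Since $\min\{V,\delta\}\le(\sigma^2+\delta)V/(\sigma^2+V)$, it suffices to show that $U=\mathbb E\,\sigma^2V/(\sigma^2+V)$ is at most $3\Omega$.

Suppose $n_T\ge n/2$. Discarding the secondary data can only increase $V$, so Lemma 4 and (4) give $U\le\mathrm{OV}(n_T+1)\le2\,\mathrm{OV}(n)\le2\Omega$.

Suppose instead $n_S\ge n/2$. Given the secondary data, $f_T$ is a GP with covariance $\delta k+\rho^2k_S$, where $k_S$ is the posterior covariance of $f_S$. Apply Lemma 4(a) to this process and the primary data, and split $\operatorname{df}$ by subadditivity. Use (c) on the first term and the diagonal bound in (b) on the second:

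$$U\le\sum_i\frac{\sigma^2\delta\kappa_i}{\sigma^2+(n_T+1)\delta\kappa_i}+\mathbb E\,\frac{\sigma^2k_S(x,x)}{\sigma^2+k_S(x,x)}.$$

The sum is at most $\Omega$ by (4). By Lemma 4 again, the last term is at most $\mathrm{OV}(n_S+1)\le2\Omega$. □

### 3.3 Combining the bounds

**Corollary 7.** *Let $\underline\epsilon=\max\{\epsilon_{\rm C},\Omega\}$. For every kernel with $k(x,x)\le1$ and all $P$, $\rho$, $\sigma^2$, $n_T$ and $n_S$,*

$$\underline\epsilon\ \le\ \epsilon_T\ \le\ L(\sigma^2+\delta,n)+3(1+\delta/\sigma^2)\Omega,\qquad\text{and}\qquad \epsilon_T\ \le\ 4\Gamma\,\underline\epsilon\ \le\ 4(1+1/\sigma)\,\underline\epsilon .$$

*Proof.* The first chain collects Theorem 2 and Propositions 1, 5 and 6. Since $L(\sigma^2+\delta,n)\le(1+\delta/\sigma^2)L(\sigma^2,n)$, it gives $\epsilon_T\le4(1+\delta/\sigma^2)\underline\epsilon$. Theorem 2 also gives $\delta\epsilon_T\le\epsilon_{\rm C}$. Finally, $\Gamma\le1+1/\sigma$, as one sees by separating the cases $\delta\geq\sigma$ and $\delta<\sigma$. □

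Both lower bounds are needed. For $k\equiv1$, letting $n_S$ and then $n_T$ tend to infinity gives $\epsilon_T/\epsilon_{\rm C}\to1/\delta$ at any noise level. For $\rho=1$ and $n\geq2$ equiprobable locations with independent unit-variance values, $\epsilon_T\ge(1-1/n)^n\geq1/4$, whereas $\Omega=\sigma^2/(1+\sigma^2)$.

## 4 Optimality of the factor $\Gamma$

We now show that the gap in Corollary 7 reflects information that the single-task curves do not carry.

**Proposition 8.** *For each $\theta\in(0,1/12]$ there is $c_\theta>0$ with the following property. Let $|\rho|<1$, $0<\eta\le1$ and $n\ge n_0(\theta,\eta,\rho)$. Then there are finitely supported distributions $P_0$ and $P_1$ on a unit sphere such that, for the kernel $k(x,x')=x^{\sf T}x'$:*

*(a) the eigenvalues under $P_0$ and $P_1$ are identical;*

*(b) the single-task curves satisfy $(1+\eta)^{-1}\le L_1(s,N)/L_0(s,N)\le1+\eta$ for all $s>0$ and $N\ge0$;*

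*(c) for all $\sigma^2>0$ and all splits with $n_T,n_S\ge6\theta n$, the two-task curves satisfy $\epsilon_{T,1}\ge c_\theta\,\eta\,\Gamma\,\epsilon_{T,0}$.*

Call a nonnegative bound *$\Lambda$-stable* if it depends on $k$ and $P$ only through the eigenvalues and $L$, and changes by at most a factor $\Lambda$ when each value of $L$ changes by at most a factor $2$. The bound $\underline\epsilon$ is $2$-stable. So are the bounds of Theorem 2, and so is every bound that uses only eigenvalues.

**Corollary 9.** *Let $|\rho|<1$, $\sigma^2>0$, $n\ge n_0(\theta,1,\rho)$ and $n_T,n_S\ge6\theta n$. Every $\Lambda$-stable lower or upper bound on $\epsilon_T$ that is valid for all unit-variance kernels and all $P$ is off by a factor of at least $c_\theta\Gamma/\Lambda$ on some such problem.*

*Proof.* Take $\eta=1$. Under $P_1$, a lower bound is at most $\Lambda\epsilon_{T,0}$. Under $P_0$, an upper bound is at least $\epsilon_{T,1}/\Lambda$. □

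For small noise, the unavoidable gap is largest when $\delta$ is of order $\sigma$, where it has order $1/\sigma$.

The rest of this section proves Proposition 8. Constants $c,C>0$ depend only on $\theta$ and may change from line to line, and $n$ is large in terms of $\theta$, $\eta$ and $\rho$. We use one result on random matrices.

**Theorem 10** (special case of [10, Theorem 1.1]). *For each $b>1$ there is $c_b>0$ such that an $r'\times r$ matrix $Z$ of independent uniform signs with $r'\ge br$ satisfies $Z^{\sf T}Z\succeq c_br'I$ with probability at least $1-2e^{-c_br'}$.*

### 4.1 The construction

Put $\tau^2=\delta/2$ and $\bar\tau^2=1-\tau^2\ge1/2$. A *cell* with weight $\mu$ and dimensions $(d,D)$ occupies its own copy of $\mathbb R^d\oplus\mathbb R^D\oplus\mathbb R\oplus\mathbb R$. Let $u,z,u_0,z_0$ be independent vectors of uniform signs in these four summands, each scaled to unit length.

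The cell produces three types of input, each with probability $\mu$. The first is an *axis input* $e_j$, chosen uniformly from the standard basis of $\mathbb R^d$. The other two are the *dense types*, which come in two versions:

$$\begin{aligned}\text{separated cell:}&\quad \tau u+\bar\tau z_0\quad\text{and}\quad\tau u_0+\bar\tau z,\\ \text{coupled cell:}&\quad \tau u+\bar\tau z\quad\text{and}\quad\tau u_0+\bar\tau z_0.\end{aligned}$$

In both versions the cell contributes $\mu(B+\Pi/d)$ to $\mathbb Exx^{\sf T}$, where $\Pi$ projects onto $\mathbb R^d$ and

$$B=\operatorname{diag}\big(\tau^2I_d/d,\ \bar\tau^2I_D/D,\ \tau^2,\ \bar\tau^2\big).$$

Each of $P_0$ and $P_1$ has three mutually orthogonal parts:

- A *small cell* with weight $\mu\le1/24$, to be fixed below, and dimensions $d=\lfloor\theta\mu n\rfloor$, $D=\lfloor(1-4\theta)\mu n\rfloor$. It is separated under $P_0$ and coupled under $P_1$.
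- A separated *large cell* with weight $\mu'=\frac13-\mu-\frac1{3n}\ge\frac14$ and dimensions $d'=\lfloor2\theta\mu'n\rfloor$, $D'=\lfloor(1-\theta)\mu'n\rfloor$.
- One *rare input*, a unit vector with probability $1/n$.

All inputs have unit length, and $\mathbb Exx^{\sf T}$ is the same under both distributions. This proves (a).

The idea is as follows. A constant fraction of the axis inputs is never sampled, and their values must be read from the faint signal $\tau u$. In the coupled cell, this signal is masked by $\bar\tau z$. One task with all $n$ observations has enough equations to cancel the mask, but neither of two tasks has enough on its own. Cancelling across tasks leaves a residue of variance of order $\delta$, which hides the signal. The large cell and the rare input keep the change from showing in any single-task curve.

We use Theorem 10 in the following form. Suppose a dense type has probability $\mu$, has $r$ nonzero coordinates, and has second-moment matrix $S$. Its inputs are $S^{1/2}$ times a sign vector. If there are $N$ draws from $P$ and $\mu N\ge br$ for some $b=b(\theta)>1$, then a Chernoff bound and Theorem 10 give

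$$\sum_{x_j\text{ of this type}}x_jx_j^{\sf T}\succeq c\mu N\,S\qquad\text{with probability at least }1-3e^{-c\mu N}. \tag{5}$$

### 4.2 The single-task curves agree

Write $f(x)=a^{\sf T}x$ with $a\sim\mathcal N(0,I)$. The posterior covariance of $a$ is $s(sI+\sum_jx_jx_j^{\sf T})^{-1}$, which is block diagonal over the three parts. Hence $L=L_{\rm small}+L_{\rm rest}$, where $L_{\rm rest}$ is the same under both distributions. We show that, for either version of the small cell,

$$L_{\rm small}(s,N)\le C\mu\,L_{\rm rest}(s,N)\qquad\text{for all }s,N. \tag{6}$$

Taking $\mu=\eta\min\{1/24,1/C\}$ then proves (b).

*Case $N<(1-2\theta)n$.* Trivially $L_{\rm small}\le3\mu$. On average, $\mu'N$ inputs have a component in $\mathbb R^{D'}$, and every direction orthogonal to all inputs keeps its unit variance. Therefore $L_{\rm rest}\ge\mu'\bar\tau^2(1-\mu'N/D')\ge c$.

*Case $N\ge(1-2\theta)n$.* Put $\alpha=N/n$. Each dense type in the small cell has $r\le(1-3\theta)\mu n$, so (5) applies to both types. Outside an event of probability $Ce^{-c\mu N}$, the posterior covariance in this cell is at most

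$$s\big(sI+\operatorname{diag}(\nu)+c\mu NB\big)^{-1},$$

where $\nu_j$ counts the draws of $e_j$. The trace of this matrix against $\mu B$ is at most

$$\mu\min\Big\{2,\ \frac{s(d+D+2)}{c\mu N}\Big\}\le\frac{C\mu s}{s+\alpha}.$$

Its mean trace against $\mu\Pi/d$ is at most $\mu\,\mathbb E\,s/(s+\nu_1+c\alpha\tau^2)$. The count $\nu_1$ is binomial with mean at least $\alpha/\theta$, so $\Pr(\nu_1=0)\le e^{-\alpha/\theta}$ and $\mathbb E(1+\nu_1)^{-1}\le\theta/\alpha$. Treating $\nu_1=0$ and $\nu_1\ge1$ separately gives

$$L_{\rm small}\le C\mu\Big[\frac s{s+\alpha}+e^{-\alpha/\theta}\frac s{s+\alpha\tau^2}+e^{-c\mu N}\Big]. \tag{7}$$

For the lower bound, we use $(H^{-1})_{jj}\ge1/H_{jj}$. The axis inputs of the large cell then contribute at least

$$\mu'\,\mathbb E\frac s{s+\nu'+\tau^2N/d'},\qquad \nu'\sim\mathrm{Bin}(N,\mu'/d').$$

Here $N/d'\le C\alpha$. By Jensen's inequality, this contribution is at least $c$ times the first term in the bracket of (7). Since $\Pr(\nu'=0)=(1-\mu'/d')^N\ge e^{-\alpha/\theta}$, it is also at least $c$ times the second term. The rare input contributes at least $n^{-1}(1-1/n)^N$, which exceeds the third term for all $N\ge(1-2\theta)n$ once $n$ is large. This proves (6).

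### 4.3 The two-task curves differ

Write $f_T(x)=a_T^{\sf T}x$ and $f_S(x)=a_S^{\sf T}x$.

*An upper bound under $P_0$.* In a separated cell, the two dense types have disjoint supports that together cover the cell. We estimate $a_T$ on each support by least squares, using only inputs of that type. Let $\psi$ be the vector of differences between the responses used and the values of $f_T$. On the event in (5), the estimate $\hat a$ satisfies

$$(\hat a-a_T)^{\sf T}S(\hat a-a_T)\le|\psi|^2/(c\mu N).$$

The mean of the right side is $C$ times the mean square of one difference. Off that event, we use the estimate zero.

For the type $\tau u+\bar\tau z_0$, use only the primary data. Then $N=n_T\ge6\theta n$, so (5) applies in both cells, and the error is at most $C\sigma^2$. Since $\Pi/d\preceq S/\tau^2$, the error at the axis inputs is at most $C\sigma^2/\tau^2$.

For the type $\tau u_0+\bar\tau z$, use all the data, multiplying the secondary responses by $\rho$. Then $N=n$, and (5) again applies in both cells. Each difference has mean square at most $\sigma^2+\delta$.

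Adding the rare input and the exceptional events, we obtain

$$\epsilon_{T,0}\le C(\delta+\sigma^2/\delta)+1/n+Ce^{-c\mu n}\le C(\delta+\sigma^2/\delta).$$

Also $\epsilon_{T,0}\le1$, and $\min\{1,\delta+\sigma^2/\delta\}\le4/\Gamma$. Hence $\epsilon_{T,0}\le C/\Gamma$.

*A lower bound under $P_1$.* Consider the inputs of type $\tau u+\bar\tau z$. Let the rows of $Z_T$ and $Z_S$ be their vectors $z$ in the two tasks. Each matrix has at most $(1-6\theta)\mu n$ rows on average. With probability tending to one, each has at most $(1-5\theta)\mu n$ rows and, by Theorem 10 applied to the transposes,

$$Z_TZ_T^{\sf T}\succeq cI,\qquad Z_SZ_S^{\sf T}\succeq cI.$$

The axis input $e_1$ of the small cell is never drawn with probability $(1-\mu/d)^n$, which tends to $e^{-1/\theta}$. So all these events hold together with probability at least $c$. Assume that they do.

Reveal all coordinates of $a_T$ and $a_S$ outside $\operatorname{span}(e_1)\oplus\mathbb R^D$. Reveal also $f_S(e_1)-\rho f_T(e_1)$, which is independent of $f_T(e_1)$. This can only reduce the posterior variance. After known terms are subtracted, the only informative observations are those of type $\tau u+\bar\tau z$. They have the form

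$$f_T(e_1)\,p+\chi,\qquad |p|^2\le2\mu n\tau^2/d\le C\delta,$$

where $p$ is known, and $\chi$ is Gaussian and independent of $f_T(e_1)$. Since $K^{\rm f}\succeq(1-|\rho|)I\succeq(\delta/2)I$,

$$\operatorname{Cov}\chi\succeq\bar\tau^2\,\frac\delta2\,\operatorname{diag}\big(Z_TZ_T^{\sf T},Z_SZ_S^{\sf T}\big)\succeq c\delta I.$$

The posterior variance of $f_T(e_1)$ is therefore at least $\big(1+p^{\sf T}(\operatorname{Cov}\chi)^{-1}p\big)^{-1}\ge c$. By symmetry among the axis inputs, $\epsilon_{T,1}\ge c\mu\ge c\eta$. Together with the upper bound under $P_0$, this proves (c) and completes the proof of Proposition 8. □

## 5 Any number of strongly correlated tasks

When the tasks differ by much less than the noise, the constant factor in Corollary 7 can be removed as well. Let $M$ be arbitrary, and suppose that the correlations $\rho_m=K^{\rm f}_{Tm}$ are nonzero. Put

$$\beta=\max_m\rho_m^{-2}-1,\qquad\zeta=\beta(1+\sigma^{-2}).$$

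In this section $C$ denotes an absolute constant.

**Proposition 11.** *If $k(x,x)\le1$ and $\zeta\le1$, then for every $P$, every number of tasks and all sample sizes,*

$$\Big|\epsilon_T-\big[L(\sigma^2,n)+\Omega-\mathrm{OV}(n)\big]\Big|\le C\zeta^{1/4}\,\epsilon_T.$$

In words, the multi-task curve exceeds its eigenvalue bound by nearly the same amount as the pooled single-task curve does. No large-sample limit is taken, so this amount may be most of the error.

The case $\beta=0$ is a single task. Otherwise put $\vartheta=\zeta^{1/4}/2\le1/2$, so that $\zeta=16\vartheta^4\le2\vartheta$.

### 5.1 Reduction to the mean deviation between tasks

As in [4, §3.3], divide each observation of task $m$ by $\rho_m$. It becomes an observation of $F_m=f_T+h_m$, where $h_m=f_m/\rho_m-f_T$ is independent of $f_T$ and $\|h_m\|^2\le\beta$. The noise variances now lie in $[\sigma^2,(1+\beta)\sigma^2]$. Resetting them to $\sigma^2$ changes $\epsilon_T$ and $\Omega$ by at most a factor $1+\beta$. Since $\Omega\le\epsilon_T$ and $\beta\le\zeta$, it suffices to treat the model

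$$y_j=F_{t_j}(x_j)+\xi_j,\qquad\xi_j\sim\mathcal N(0,\sigma^2).$$

From now on, $\epsilon_T$ and (3) refer to this model. Abbreviate $L=L(\sigma^2,n)$ and $\mathrm{OV}=\mathrm{OV}(n)$. Let $\bar h=n^{-1}\sum_jh_{t_j}$, and let $\epsilon_h$ be the mean posterior variance of $\bar h$.

Given all the $h_m$, we have a single-task problem for $f_T$. Let $w$ attain (2) for $s=\sigma^2$, with value $v$. The law of total variance gives

$$V=v+\operatorname{Var}\Big(\sum_jw_jh_{t_j}(x_j)\ \Big|\ y\Big). \tag{8}$$

The variable in (8) differs from $\bar h(x)$ by

$$\Delta=\sum_jw_j(h_{t_j}-\bar h)(x_j)-\Big(\bar h(x)-\sum_jw_j\bar h(x_j)\Big).$$

By Lemma 3, its mean square at fixed locations with randomly ordered labels satisfies

$$\mathbb E\Delta^2\le2\beta|w|^2+\beta R(w)\le2\zeta v. \tag{9}$$

Root-mean posterior variance obeys the triangle inequality, so (8) and (9) give

$$\big|\sqrt{\epsilon_T-L}-\sqrt{\epsilon_h}\big|\le\sqrt{2\zeta L}. \tag{10}$$

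For the constant kernel $\kappa_i$, the identity (8) reads $\omega_i(f_T)=(1-\lambda_i)\kappa_i+\lambda_i^2\omega_i(\bar h)$, with $\lambda_i=n\kappa_i/(\sigma^2+n\kappa_i)$. We have $\omega_i(\bar h)\le\beta\kappa_i$ and $\sum_i(1-\lambda_i)\kappa_i=\mathrm{OV}$. Hence

$$0\le\Omega(\bar h)-(\Omega-\mathrm{OV})\le2\beta\,\mathrm{OV}. \tag{11}$$

### 5.2 Learning the mean deviation

It remains to show that Proposition 1 is nearly exact for $\bar h$, although it need not be so for $f_T$.

**Lemma 12.** $\sqrt{\Omega(\bar h)}\le\sqrt{\epsilon_h}\le(1+C\vartheta)\sqrt{\Omega(\bar h)}+6\vartheta\sqrt{\mathrm{OV}}$.

The proof applies a series estimator, of the kind underlying the bound in [2], to the residuals from a pilot fit. Fitting residuals is familiar from offset transfer learning [7]. In addition, we discard the region where the pilot fit is poor.

*Proof.* The lower bound is Proposition 1. For the upper bound, let the set $J$ contain the index $1$, and each other index independently with probability $1-\vartheta$. The observations outside $J$ form the *pilot*, of size $N\sim\mathrm{Bin}(n-1,\vartheta)$.

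*Step 1: removing the pilot costs little.* Let $\omega_i^J$ be $\omega_i(\bar h)$ with $\gamma$ restricted to $J$. Take an unrestricted minimizer $\gamma$. For $j>1$, add

$$\varepsilon_j=\gamma_j\Big(\frac{\mathbf 1_{j\in J}}{1-\vartheta}-1\Big)$$

to $\gamma_j$, and subtract $\sum_{j>1}\varepsilon_j$ from $\gamma_1$. The new vector is supported on $J$, and $\sum_j\gamma_jF_{t_j}$ changes by $\sum_{j>1}\varepsilon_j(h_{t_j}-h_{t_1})$. The $\varepsilon_j$ are independent and centred, with variances at most $2\vartheta\gamma_j^2$. So the objective in (3) increases on average by at most $2\vartheta|\gamma|^2(4\beta\kappa_i+2\sigma^2)$. Since $\beta\kappa_i\le\sigma^2$,

$$\mathbb E\omega_i^J\le(1+12\vartheta)\,\omega_i(\bar h). \tag{12}$$

*Step 2: the pilot fits well outside a small set.* Let $v_0$ be the single-task posterior variance from the pilot locations, and put $A=\{x:v_0(x)\le\vartheta\sigma^2\}$. Markov's inequality and Lemma 4 give

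$$\Pr(x\notin A\mid J)\le\frac2\vartheta\,\frac{\mathrm{OV}(N+1)}{\sigma^2}\le\frac2\vartheta\,\frac n{N+1}\,\frac{\mathrm{OV}}{\sigma^2}.$$

Since $\mathbb E\,n/(N+1)\le1/\vartheta$ and $\beta/\sigma^2\le16\vartheta^4$,

$$\beta\Pr(x\notin A)\le32\vartheta^2\,\mathrm{OV}. \tag{13}$$

Write $\widehat G$ for the posterior mean of $G$ given the pilot. The predictor $\widehat F_m(x)$ is at least as good as applying the single-task weights to the pilot responses. Apply (9) to the pilot, and note that $h_m$ is within $2\sqrt\beta$ of the pilot's mean deviation in the norm $\|\cdot\|$. Given $J$ and the unlabelled pilot locations, this yields, for $x\in A$,

$$\mathbb E\big(F_m(x)-\widehat F_m(x)\big)^2\le v_0(x)+8\beta+4\zeta v_0(x)\le21\vartheta\sigma^2. \tag{14}$$

*Step 3: the estimator.* For each $i$, let $\gamma$ now attain $\omega_i^J$, and put $G_i=\sum_j\gamma_jF_{t_j}$. Optimality under rescaling of $\gamma$ implies $\|G_i\|\le\|\bar h\|\le\sqrt\beta$. Estimate $\langle\bar h,\phi_i\rangle$ by

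$$\langle\widehat G_i,\phi_i\rangle+\sum_{j\in J}\gamma_j\,\phi_i(x_j)\,\mathbf 1_A(x_j)\big(y_j-\widehat F_{t_j}(x_j)\big).$$

Given $J$, the pilot and the processes, the summands are independent. The estimator therefore equals $\langle G_i,\phi_i\rangle-Y_i+W_i$, where

$$Y_i=\big\langle\mathbf 1_{A^c}(G_i-\widehat G_i),\phi_i\big\rangle$$

and $W_i$ has conditional mean zero. By (14), $\mathbb E[W_i^2\mid J]\le(1+21\vartheta)\sigma^2|\gamma|^2$. Consequently,

$$\mathbb E\big[(\langle\bar h-G_i,\phi_i\rangle-W_i)^2\mid J\big]\le(1+21\vartheta)\,\omega_i^J. \tag{15}$$

The set $A$ depends only on locations, and posterior variances are at most prior variances. So $\mathbb EY_i^2\le\beta\,\mathbb E\langle\mathbf 1_{A^c}f_T,\phi_i\rangle^2$. Bessel's inequality then gives

$$\sum_i\mathbb EY_i^2\le\beta\Pr(x\notin A). \tag{16}$$

The Bayes error $\epsilon_h$ is at most the summed squared error of these estimators. Minkowski's inequality, with (12), (13), (15) and (16), completes the proof. □

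*Proof of Proposition 11.* Proposition 1 and (8) give $\mathrm{OV}\le L\le\epsilon_T$ and $\Omega\le\epsilon_T$. By (11), $\Omega(\bar h)\le2\epsilon_T$. Thus (10) and Lemma 12 give

$$\Big|\sqrt{\epsilon_T-L}-\sqrt{\Omega(\bar h)}\Big|\le C\vartheta\sqrt{\epsilon_T}.$$

Multiplying by the sum of the two roots gives $|\epsilon_T-L-\Omega(\bar h)|\le C\vartheta\epsilon_T$. Now apply (11). □

**Conclusions** For kernels with variance at most one, single-task curves and eigenvalues determine the two-task learning curve to within a factor $4\Gamma$. No stable bound improves on this order in the worst case, for large samples with a fixed positive share for each task. When $1-\rho^2\ll\min\{1,\sigma^2\}$ for every task, the same information determines the curve with vanishing relative error, however many tasks there are.

We do not claim that the constant $4$ or the exponent $1/4$ is best possible. Our example is high-dimensional, and its single-task curves agree closely rather than exactly. It therefore does not rule out sharper bounds for particular low-dimensional kernels, or bounds that depend unstably on the single-task curves.
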